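# Sublinear Time Approximation Schemes for Clustering Beyond Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

*In min-sum $k$-clustering, $n$ points with pairwise weights $d$ must be divided into $k$ sets so that the total weight inside the sets is as small as possible. We give a $(1+\epsilon)$-approximation algorithm which assumes only that*

$$d(x,y)\le \rho\,\big(d(x,z)+d(z,y)\big)\quad\text{for all } x,y,z.$$

*Its running time is $O(tn)+(\rho k/\epsilon)^{O(t)}$, where $t=O(\rho k\epsilon^{-2}\log(\rho k/\epsilon))$. Already for $k=2$, the dependence on $\rho$ is optimal up to logarithmic factors: unconditionally in the first term, and under Gap-ETH in the exponent of the second. A nearly linear time version allows each cluster to have its own weight function and arbitrary assignment costs.*

## 1 Introduction

An instance of *min-sum $k$-clustering* is a set $X$ of $n$ points with symmetric nonnegative weights $d$. The task is to find a partition $C_1,\dots,C_k$ of $X$ minimizing

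$$\sum_i\ \sum_{\{x,y\}\subset C_i} d(x,y).$$

For unrestricted weights, no constant factor is achievable when $k\ge3$ unless P = NP [23]. A recent preprint [21] shows the same for $k=2$.

Approximation schemes have therefore been sought for metrics. Building on the metric MAX-CUT scheme of [8], Indyk [17] gave one for $k=2$ with running time $n^{O(1/\epsilon^5)}$. He also sketched an improvement to $n^{1+\gamma}(\log n)^{1/\epsilon^{O(1)}}$ for any $\gamma>0$, which is sublinear in the input size $\Theta(n^2)$. Fernandez de la Vega, Karpinski, Kenyon and Rabani [7] handled every $k$ in time $n^{3k}2^{O(\epsilon^{-k^2})}$. Czumaj and Sohler [3] obtained the factor $4+\epsilon$ in sublinear time, and Dallal and Krauthgamer [4] constructed coresets for doubling metrics.

The best scheme for general metrics and general $k$ in the literature is due to Karthik, Lee, Rabani, Schwiegelshohn and Zhou [19]. It takes time $n^{1+o(1)}2^{2^{O(k\log(k/\epsilon))}}$. Separate schemes, which rely on centroids, exist for squared Euclidean distances [7, 18]. The one in [18] takes time $n^{1+o(1)}2^{\tilde O(k^2/\epsilon^{12})}$ times the dimension.

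Here we replace the triangle inequality by a weaker assumption. For $\rho\ge1$, call $d$ a *$\rho$-semimetric* if it is symmetric and nonnegative, $d(x,x)=0$, and $d(x,y)\le\rho(d(x,z)+d(z,y))$ for all $x,y,z$. The $p$-th power of any metric qualifies with $\rho=2^{p-1}$. So does any weight function lying between a metric and $\rho$ times that metric. Every system of positive weights qualifies for some $\rho$.

For any $\rho>1$, we know of no earlier sublinear time scheme for this class, and of no scheme at all when $k\ge3$. (For $k=2$ the semidefinite methods of [15] are relevant, since the normalized weight matrix has few large eigenvalues, but they read the whole input.)

Put $P=\rho k/\epsilon$ and $t=\Theta(\rho k\epsilon^{-2}\log P)$. We prove the following.

- Min-sum $k$-clustering of a $\rho$-semimetric can be $(1+\epsilon)$-approximated in time $O(tn)+P^{O(t)}$. The value and an implicit description of the clustering take only time $O(kn)+P^{O(t)}$ (Theorem 2). The cases $\rho=1$ and $\rho=2$ improve on [17], [18] and [19]. In particular, the double exponential of [19] becomes a single exponential, and it enters additively.
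- For $k=2$, producing the clustering requires $\Omega(\rho n/\epsilon^2)$ queries (Theorem 3), and under Gap-ETH it requires time $2^{\Omega(\rho/\epsilon)}$ (Theorem 4). This locates the limit of Indyk's theorem. For fixed $\epsilon$, time $O(n\log n)$ suffices when $\rho=o(\log n/(\log\log n)^2)$. Under Gap-ETH, no polynomial time scheme exists when $\rho=\omega(\log n)$.
- In time $n(P\log n)^{O(k)}+P^{O(t)}$ we can approximate a more general problem (Theorem 1). There, cluster $i$ is measured by its own $\rho$-semimetric $d_i$, and placing $x$ in it incurs an arbitrary extra cost $u_i(x)\ge0$. This covers preassigned points and forbidden clusters. Taking one $d_i$ to be zero gives clustering with penalties, for which Hassin and Or [16] had a 2-approximation for metrics and constant $k$.

The schemes of [7, 17, 19] distinguish well-separated clusters from overlapping ones, and treat the latter by a maximum cut algorithm. We make no such distinction. One sampled point of cluster $i$ yields a function $\phi_i$ with $d_i(x,y)\le\rho\,\phi_i(x)\phi_i(y)$, after scaling. This function is the density with which we sample from the cluster. It is also a surcharge, paid by each point that joins the cluster. The surcharge absorbs the sampling error, even for outliers, and it keeps the samples small.

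Several ingredients have precedents. Replacing an optimal solution step by step with greedy responses to a sample comes from work on dense graphs [11, 20]. Weighted sampling for metric cuts appears in [8], and adaptive sampling of centers in [13, 18, 19]. Section 6 uses sensitivity bounds for weighted centers, studied in [9]. It combines them with the peeling argument of [24], a sampling argument in the style of [1], and random halving as in [2].

## 2 Preliminaries

A *general instance* consists of $\rho$-semimetrics $d_1,\dots,d_k$ on $X$, functions $u_1,\dots,u_k:X\to[0,\infty)$, and positive integer multiplicities $w(x)$ with sum $n$. Points have distinct names in $[n]$. The cost of a labelling $h:X\to[k]$ is

$$\mathrm{cost}(h)=\sum_x w(x)u_{h(x)}(x)+\frac12\sum_{x,y:\,h(x)=h(y)}w(x)w(y)\,d_{h(x)}(x,y),$$

and OPT is its minimum. Min-sum clustering is the case $d_i=d$, $u_i=0$, $w=1$. For a function $g$ we write $w(g)=\sum_xw(x)g(x)$ and $g(A)=\sum_{x\in A}g(x)$.

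The bound $\rho$ is given. Arithmetic operations and evaluations of $d_i$ or $u_i$ take unit time. *With high probability* means with probability at least $1-n^{-a}$, for any desired constant $a$. We assume $k\ge2$ and $\epsilon\le1/10$. We also assume $n\ge P$, since otherwise exhaustive search meets our time bounds. We prove the ratio $1+O(\epsilon)$ and rescale $\epsilon$ at the end.

Set

$$\Psi=10\sqrt k,\qquad K=\frac{2\rho\Psi^2}{\epsilon}=200P,\qquad M=K^2\Psi,\qquad \lambda=\frac{\epsilon}{\Psi}.$$

Let $T$ be the least power of two that is at least $K^3\ln(kK)/\epsilon$, and let $t=\lceil 88T/K^2\rceil$. Then $T=P^{O(1)}$ and $t=\Theta(\rho k\epsilon^{-2}\log P)$.

A *frame* consists of a scale $\Lambda>0$ and a nonempty set of *open* labels. Each open label $i$ has a center $c_i\in X$ and a power of two $a_i\in[1/2,n^2]$. The frame defines

$$\phi_i(x)=\frac{a_i\,d_i(x,c_i)+u_i(x)}{\Lambda}+\frac1{a_i},\qquad f(x)=\min_{i\text{ open}}\phi_i(x).$$

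Since $\Lambda\phi_i(x)\phi_i(y)\ge d_i(x,c_i)+d_i(y,c_i)$, we have

$$d_i(x,y)\le\rho\Lambda\,\phi_i(x)\phi_i(y),\qquad u_i(x)\le\Lambda\phi_i(x).\tag{1}$$

Label $i$ is *admissible* for $x$ if it is open and $\phi_i(x)\le Kf(x)$. A labelling is admissible if it gives every point an admissible label. For a labelling that uses only open labels, put $\Phi(h)=\sum_xw(x)\phi_{h(x)}(x)$.

A frame is *good* if $\mathrm{OPT}\le\Lambda<2\,\mathrm{OPT}$ and some admissible labelling $h^\circ$ satisfies

$$\mathrm{cost}(h^\circ)\le\mathrm{OPT}+2\epsilon\Lambda,\qquad\Phi(h^\circ)\le\Psi.\tag{2}$$

In particular, a good frame has $w(f)\le\Psi$.

Fix a pairwise independent family of maps $[n]\to[T]$ with $n^{O(1)}$ members, each computable in constant time [5]. A *rule* consists of a frame, a map $\pi$ from this family, and a sequence $v_1,\dots,v_{2T-1}$. Each $v_r$ is either blank or a *landmark* $(y,i)$, with $y\in X$ and $i$ open. For $s\in[T]$, let $h_s(x)$ be the admissible label $i$ minimizing

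$$\frac{u_i(x)}{\Lambda}+\lambda\phi_i(x)+\frac{M}{T\Lambda}\sum_{\substack{s\le r<s+T\\ v_r=(y,i)}}\frac{d_i(x,y)}{\phi_i(y)},\tag{3}$$

with ties going to the smallest label. The rule defines the admissible labelling $h(x)=h_{\pi(x)}(x)$. If it has at most $t$ landmarks, then $h(x)$ can be computed in time $O(t)$.

## 3 The algorithms

We use three procedures.

**SCALE** is a variant of the farthest point traversal [12]. It tries all orderings of the labels, and opens the labels one at a time. The first center is a fixed point. When the set $I$ of labels is open, it computes

$$\max_x\ \min_{i\in I}\ \big(u_i(x)+d_i(x,c_i)\big)\tag{4}$$

and makes the maximizer of least name the center of the next label. It returns the smallest value $B$ of (4) that it sees. It also returns the corresponding labelling, which sends each point to a label attaining the inner minimum.

**FRAME** picks $\Lambda=2^jB$, with $j$ uniform in $\{0,\dots,\lceil\log_2(2\rho n^2)\rceil\}$. It picks a random ordering of the labels and a random nonempty prefix of it, and opens the labels of the prefix in order. To open label $j$, it picks $a_j$ uniformly among the allowed values. It then picks $c_j=x$ with probability proportional to $w(x)\psi(x)$, where

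$$\psi(x)=\min\Big(\frac1{a_j},\ \min_{i\text{ already open}}\phi_i(x)\Big).$$

**RULE** is given a frame. It draws $t$ independent uniform numbers from $\{0,\dots,2T-1\}$. At each position $r\ge1$ that was drawn, it places an independent landmark $(y,i)$. The point $y$ has probability $w(y)f(y)/w(f)$, and $i$ is a uniform open label. The other positions are blank, and $\pi$ is uniform.

The main algorithm first runs SCALE. If $B=0$, it returns the labelling found there and the value $0$. Otherwise it runs FRAME $(P\log n)^{O(k)}$ times and discards the frames with $w(f)>\Psi$. On each remaining frame it runs RULE $P^{O(t)}\log n$ times. It estimates the cost of each rule to within $\epsilon\Lambda$, as described in Section 5. It returns the rule that minimizes the estimate plus $2\epsilon\Lambda$, together with this minimum $U$.

## 4 The analysis of SCALE and FRAME

**Lemma 1** *SCALE runs in time $k^{O(k)}|X|$. It returns $B\le\mathrm{OPT}$ and a labelling of cost at most $2\rho n^2B$.*

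**Proof:** The running time is clear. In the labelling, every assignment cost is at most $B$, and every weight inside a cluster is at most $2\rho B$. This gives the cost bound.

Fix an optimal labelling. Suppose that each open center $c_i$ has optimal label $i$, which holds after the first step of some ordering. Then every point $x$ whose optimal label $i$ is open has $u_i(x)+d_i(x,c_i)\le\mathrm{OPT}$. If (4) exceeds OPT, the optimal label of the maximizer is therefore not open, and some ordering opens that label next. After at most $k$ steps, (4) is at most OPT. □

FRAME must hit every cluster, however small. A small cluster of an optimal solution may be hard to hit, because most of its points may fit almost as well in a large cluster. We therefore compare with a nearly optimal solution that has already given such points away.

**Lemma 2** *If $B>0$, then FRAME returns a good frame with probability at least $(P\log n)^{-O(k)}$.*

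**Proof:** By Lemma 1, one of the $O(\log n)$ possible scales satisfies $\mathrm{OPT}\le\Lambda<2\,\mathrm{OPT}$. Assume it is chosen, and divide all costs by $\Lambda$, so that $\Lambda=1$.

Let $\delta=\epsilon/(k\ln(1+n))$, and let $h^*$ minimize

$$\mathrm{cost}(h)+\delta\sum_i\ln(1+n_i),\tag{5}$$

where $n_i$ is the total multiplicity of the points labelled $i$. Then $\mathrm{cost}(h^*)\le\mathrm{OPT}+\epsilon\le1.1$. From now on $C_i$ and $n_i$ refer to $h^*$, and we consider only nonempty clusters.

Let $L_i$ be the pairwise part of the cost of $C_i$, and let $\sigma_i=\sqrt{L_i+1/k}$. Then $k^{-1/2}\le\sigma_i\le1.5$, and Cauchy–Schwarz gives $\sum_i\sigma_i\le1.5\sqrt k$. With probability $(k\log n)^{-O(k)}$, FRAME opens exactly the nonempty clusters, in nonincreasing order of $n_i$, and chooses

$$\frac{n_i}{2\sigma_i}<a_i\le\frac{n_i}{\sigma_i}$$

for each of them. Assume this too.

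Let $Z_i$ be the set of $c\in C_i$ with $\sum_{x\in C_i}w(x)d_i(x,c)\le4L_i/n_i$. By Markov's inequality, $Z_i$ has multiplicity at least $n_i/2$. If $c_i\in Z_i$, then

$$\sum_{x\in C_i}w(x)\phi_i(x)\le6\sigma_i+\sum_{x\in C_i}w(x)u_i(x).\tag{6}$$

The right-hand sides add up to at most $9\sqrt k+1.1\le\Psi$.

Suppose that label $j$ is about to be opened, and that $c_i\in Z_i$ for every earlier label $i$. Take $x\in C_j$ and an earlier $i$, and consider moving $x$ to $C_i$.

- By (1) and (6), the cost grows by at most $w(x)\phi_i(x)(1+\rho\Psi)$.
- The $i$-th logarithmic term of (5) grows by at most $\delta w(x)/n_i\le\delta\sqrt k\,w(x)/a_i\le w(x)\phi_i(x)$.
- The $j$-th logarithmic term falls by at least $\delta w(x)/(2n_j)$.

The move cannot decrease (5), so $\phi_i(x)\ge\delta/(3\rho\Psi n_j)$. The same lower bound holds for $1/a_j$, which is at least $1/(\sqrt k\,n_j)$. Hence

$$\sum_{x\in Z_j}w(x)\psi(x)\ge\frac{\delta}{6\rho\Psi}.$$

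On the other hand, the earlier clusters contribute at most $\Psi$ to $w(\psi)$, by (6). Each other cluster contributes at most $n_j/a_j\le3$. Thus $c_j\in Z_j$ with probability at least $\delta/(6\rho\Psi(\Psi+3k))=(P\log n)^{-O(1)}$.

So with the probability claimed, $c_i\in Z_i$ for all open $i$, and then $\Phi(h^*)\le\Psi$. Obtain $h^\circ$ from $h^*$ by moving each point with an inadmissible label to a label attaining $f$. This does not increase $\Phi$, and the moved points contribute at most $\Psi/K$ to $\Phi(h^\circ)$. By (1), the cost grows by at most $(1+\rho\Psi)\Psi/K\le\epsilon$. This proves (2). □

## 5 The analysis of RULE

**Lemma 3** *Given a good frame, RULE returns a rule of cost at most $\mathrm{OPT}+48\epsilon\Lambda$ with probability at least $\frac12(2kT)^{-t}$.*

**Proof:** Again normalize $\Lambda=1$. We analyze an ideal process that knows $h^\circ$, and then compare RULE with it.

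Let $V$ be the set of pairs $(x,i)$ with $i$ admissible for $x$, and regard $u$ and $\phi$ as vectors indexed by $V$. Let $D((x,i),(y,j))$ equal $d_i(x,y)$ if $i=j$, and $0$ otherwise. Write $\langle p,q\rangle=p^{\top}Dq$.

The *vector* of an admissible labelling $h$ has entry $w(x)$ at $(x,h(x))$ and zeros elsewhere. If this vector is $p$, then

$$\mathrm{cost}(h)=u\cdot p+\tfrac12\langle p,p\rangle,\qquad \phi\cdot p=\Phi(h)\le K\Psi.$$

Let $p^\circ$ be the vector of $h^\circ$, and let $q_s$ be the vector of $h_s$.

*The ideal process.* Put

$$p_1=\dots=p_T=\frac{p^\circ}{1-\epsilon},\qquad p_{T+s}=q_s.$$

For $r=1,\dots,2T-1$ in turn, let $v_r$ equal $v\in V$ with probability $p_r(v)\phi(v)/M$, and let it be blank otherwise. This is well defined, because $\phi\cdot p_r\le M$ and $q_s$ depends only on $v_s,\dots,v_{T+s-1}$. Choose $\pi$ uniformly and independently.

For $s\in[T]$ define

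$$\hat g_s(v)=\frac MT\sum_{r=s}^{s+T-1}\frac{D(v,v_r)}{\phi(v_r)},\qquad g_s=\frac1T\sum_{r=s}^{s+T-1}Dp_r,$$

where blanks contribute zero. The score (3) is $u+\lambda\phi+\hat g_s$. Given the past, the $r$-th term of $\hat g_s$ has expectation equal to the $r$-th term of $g_s$. Hence $E\hat g_s=Eg_s$.

*The sampling error.* Let $\gamma=\rho M/T$ and $\beta=\lambda/\gamma$. Our parameters give

$$\beta=2T/K^3\ge(2/\epsilon)\ln(kK),$$

and in particular $\gamma\le\epsilon\lambda$.

Fix $s$ and $v$. By (1), the variable $\xi_r=D(v,v_r)/(\rho\phi(v)\phi(v_r))$, taken to be zero for a blank, lies in $[0,1]$. Let $\mu_r$ be its expectation given $v_1,\dots,v_{r-1}$. By convexity,

$$E[e^{-\epsilon\xi_r}\mid v_1,\dots,v_{r-1}]\le1-(1-e^{-\epsilon})\mu_r\le e^{-\epsilon(1-\epsilon)\mu_r}.$$

Therefore $Y=\sum_{r=s}^{s+T-1}((1-\epsilon)\mu_r-\xi_r)$ satisfies $Ee^{\epsilon Y}\le1$. Let $\zeta_s(v)=\max(0,Y-\beta/2)$. Since $\max(0,y)\le e^{\epsilon y}/\epsilon$, we get $E\zeta_s(v)\le1/(\epsilon kK)$. Also $(1-\epsilon)g_s(v)-\hat g_s(v)=\gamma\phi(v)Y$, so

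$$(1-\epsilon)g_s(v)\le\hat g_s(v)+\tfrac\lambda2\phi(v)+\gamma\phi(v)\zeta_s(v).\tag{7}$$

The last term is small even when summed over all of $V$:

$$E\sum_{v=(x,i)\in V}w(x)\gamma\phi(v)\zeta_s(v)\le\frac{\gamma\cdot kK\Psi}{\epsilon kK}\le\lambda\Psi=\epsilon.$$

We now use (7), then the fact that $h_s$ minimizes the score at every point, and then $\lambda\phi\cdot p^\circ\le\epsilon$:

$$\begin{aligned}E\big[(u+(1-\epsilon)g_s+\tfrac\lambda2\phi)\cdot q_s\big]&\le E\big[(u+\hat g_s+\lambda\phi)\cdot q_s\big]+\epsilon\\&\le E\big[(u+\hat g_s+\lambda\phi)\cdot p^\circ\big]+\epsilon\\&\le E\big[(u+g_s)\cdot p^\circ\big]+2\epsilon.\end{aligned}\tag{8}$$

*Averaging over $s$.* Define

$$\bar q=\frac1T\sum_sq_s,\qquad W=\frac1{T^2}\sum_{r<s}\langle q_r,q_s\rangle,\qquad J=\frac1{T^2}\sum_s(T-s+1)\langle p^\circ,q_s\rangle.$$

We have $g_s=\frac{T-s+1}{(1-\epsilon)T}Dp^\circ+\frac1T\sum_{r<s}Dq_r$. Consequently,

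$$\frac{1-\epsilon}T\sum_sg_s\cdot q_s=J+(1-\epsilon)W,\qquad\frac1T\sum_sg_s\cdot p^\circ\le J+\frac{T+1}{2T(1-\epsilon)}\langle p^\circ,p^\circ\rangle.$$

When we average (8), the term $J$ cancels. (This is the purpose of the factor $1/(1-\epsilon)$ in $p_1,\dots,p_T$.) Since $(1+1/T)/(1-\epsilon)\le1+3\epsilon$, we obtain

$$E\big[u\cdot\bar q+(1-\epsilon)W+\tfrac\lambda2\phi\cdot\bar q\big]\le(1+3\epsilon)\,\mathrm{cost}(h^\circ)+2\epsilon\le\mathrm{OPT}+8\epsilon.\tag{9}$$

Let $h$ be the labelling defined by the rule. By pairwise independence and $d_i(x,x)=0$, its expected cost over $\pi$ is $u\cdot\bar q+\frac12\langle\bar q,\bar q\rangle$. By (1), $\langle q_s,q_s\rangle\le\rho K^2\Psi^2$, so

$$\tfrac12\langle\bar q,\bar q\rangle\le W+\frac{\rho K^2\Psi^2}{2T}=W+\frac{\gamma\Psi}2\le W+\epsilon.$$

Combining this with (9) and $\mathrm{OPT}\le1$ gives

$$(1-\epsilon)\,E[\mathrm{cost}(h)-\mathrm{OPT}]+\tfrac\lambda2E[\phi\cdot\bar q]\le10\epsilon.$$

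Both random variables are nonnegative. Hence $E[\mathrm{cost}(h)-\mathrm{OPT}]\le12\epsilon$ and $E[\phi\cdot\bar q]\le20\Psi$. The expected number of landmarks is therefore

$$\frac1M\sum_rE[\phi\cdot p_r]\le\frac TM(2\Psi+20\Psi)\le\frac t4.$$

By Markov's inequality, with probability at least $1/2$ the ideal rule has at most $t$ landmarks and costs at most $\mathrm{OPT}+48\epsilon$.

*Comparison with RULE.* Whatever the past, the ideal process chooses $v_r=(y,i)$ with probability at most $2Kw(y)f(y)/M\le w(y)f(y)/w(f)$. So it produces a given sequence with probability at most the product of $w(y)f(y)/w(f)$ over the landmarks of that sequence. If there are at most $t$ landmarks, RULE produces the same sequence with probability at least $(2T)^{-t}k^{-t}$ times this product. The map $\pi$ has the same distribution in both processes. Summing over the successful outcomes proves the lemma. □

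It remains to estimate the cost of a rule $h$ whose frame has $F=w(f)\le\Psi$. Draw $x$ and $y$ independently with probabilities proportional to $wf$, and compute

$$F\,\frac{u_{h(x)}(x)}{f(x)}+\frac{F^2}2\cdot\frac{d_{h(x)}(x,y)\,\mathbf 1[h(x)=h(y)]}{f(x)f(y)}.$$

This has expectation $\mathrm{cost}(h)$. By (1) and admissibility, it lies in $[0,K^3\Lambda]$. The logarithm of the number of rules generated is at most $P^{O(1)}\log n$. So by Hoeffding's inequality, with $P^{O(1)}\log n$ samples per rule, all estimates are within $\epsilon\Lambda$ with high probability.

By Lemmas 2 and 3, with high probability some rule has a good frame and cost at most $\mathrm{OPT}+48\epsilon\Lambda$. Its estimate plus $2\epsilon\Lambda$ is at most $\mathrm{OPT}+51\epsilon\Lambda$, and its scale is below $2\,\mathrm{OPT}$. Hence the returned rule $h$, with its own scale $\Lambda$, satisfies

$$\mathrm{cost}(h)+\epsilon\Lambda\le U\le(1+102\epsilon)\,\mathrm{OPT}.\tag{10}$$

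Generating a frame and a table for sampling from $wf$ takes time $O(k|X|)$. After that, generating and evaluating a rule takes time $(P\log n)^{O(1)}$. The total is

$$(P\log n)^{O(k)}\big(|X|+P^{O(t)}\big)\le(P\log n)^{O(k)}|X|+P^{O(t)},\tag{11}$$

where we used $ab\le a^2+b^2$. Rescaling $\epsilon$ gives our first result.

**Theorem 1** *For any $\rho$-semimetrics $d_1,\dots,d_k$ and nonnegative assignment costs $u_1,\dots,u_k$ on $n$ points, a labelling of cost at most $(1+\epsilon)\mathrm{OPT}$ can be found with high probability in time $n(P\log n)^{O(k)}+P^{O(t)}$.*

## 6 Linear time algorithm

We now return to a single $\rho$-semimetric $d$ on $n$ points, with no assignment costs. We run the main algorithm on a small weighted subset of $X$, and apply the resulting rule to all of $X$. The subset has to be chosen before the frame is known.

Let $\mathcal F$ be the class of all functions that are the minimum of at most $k$ terms $\alpha_id(x,c_i)+\beta_i$, with $\alpha_i>0$, $\beta_i\ge0$ and $c_i\in X$. The function $f$ of every frame belongs to $\mathcal F$.

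For a nonempty set $R\subset X$ we build a binary tree. Each node has a subset of $R$ and a *pivot* in that subset. The root has the set $R$, and its pivot is the point of least name.

Consider a node of depth less than $k$, with pivot $z$. Let $z'$ be the point of its set farthest from $z$, with ties broken by name, and call $r=d(z,z')$ its radius. If $r>0$, the node has two children. The *near* child has pivot $z$ and the points within distance $r/(2\rho)$ of $z$. The *far* child has pivot $z'$ and the remaining points. All other nodes are leaves. The tree has at most $2^k$ distinct pivots and is built in time $O(k|R|)$.

Any $x\in X$ can be sent down the tree in time $O(k)$ by the same near/far test. It is *rejected* if, at some node of depth less than $k$, its distance to the pivot exceeds the radius. Otherwise it is *accepted*. Every point of $R$ is accepted. Let $\Gamma=9\rho^4$.

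**Lemma 4** *Let $f\in\mathcal F$, and let $\tau$ be the maximum of $f$ over the pivots. Every accepted point $x$ has $f(x)\le\Gamma\tau$.*

**Proof:** If term $i$ attains the minimum defining $f$ at a pivot $z$, then

$$f(x)\le\alpha_id(x,c_i)+\beta_i\le\rho\tau+\rho\alpha_id(x,z).\tag{12}$$

This settles the case where $x$ ends in a leaf of radius zero.

Otherwise $x$ passes through $k$ internal nodes. At the $j$-th of them, let $z_j$ be the pivot of the child that $x$ does not enter. Let $z_{k+1}$ be the pivot of the final leaf. We claim that

$$d(x,z_j)\le4\rho^2d(z_j,z_l)\qquad\text{for }j<l.$$

Let $z,z',r$ belong to the $j$-th node. The point $z_l$ lies in the set of the child that $x$ enters. If this is the far child, then $z_j=z$, so $d(x,z_j)\le r$ and $d(z_j,z_l)>r/(2\rho)$. If it is the near child, then $z_j=z'$, so

$$d(x,z_j)\le\rho\Big(\frac r{2\rho}+r\Big)\le2\rho r,\qquad d(z_j,z_l)\ge\frac r\rho-d(z,z_l)\ge\frac r{2\rho}.$$

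The claim follows in both cases.

Among $z_1,\dots,z_{k+1}$, two points $z_j,z_l$ with $j<l$ have their minimum attained by the same term $i$. Then $\alpha_id(z_j,z_l)\le2\rho\tau$, and (12) gives $f(x)\le\rho\tau+8\rho^4\tau$. □

Let $\ell$ be a positive integer, fixed below. Put $m=8(\ell+1)2^k$ and $N=8\ell m$. Call a point $x\in A$ *light in $A$* if $f(x)\le\Gamma^2f(A)/\ell$ for all $f\in\mathcal F$.

**Lemma 5** *Given a set $A$ of $N$ points, in time $O(kN)$ one can find a set of points that are light in $A$. With probability at least $1/2$, this set has at least $N/2$ elements.*

**Proof:** Choose a uniform $m$-element subset $R\subset A$. Build $\ell+1$ trees in succession, each on $R$ minus the pivots of the earlier trees. Return the points of $A$ accepted by the last tree. This takes time $O(k\ell m+kN)=O(kN)$.

A pivot $z$ of the last tree is accepted by each of the first $\ell$ trees, whose pivot sets are disjoint subsets of $A$. By Lemma 4, $\ell f(z)\le\Gamma f(A)$. Applying Lemma 4 to the last tree shows that all returned points are light.

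Now choose $x$ uniformly in $A\setminus R$, and imagine building the trees on $R\cup\{x\}$. Given this union, $x$ is uniform in it, so $x$ is a pivot with probability at most $1/8$. If $x$ is not a pivot, then the last tree accepts it, and deleting $x$ changes no pivot or radius. So the expected number of points of $A$ that are not returned is at most $m+N/8\le N/4$. Markov's inequality finishes the proof. □

A *test* is a pair $(g,f)$ of functions on $X$ with $f\in\mathcal F$ and $0\le g\le f$. Let $\eta=1/(2K^3)$.

**Lemma 6** *In time $O(kn)+2^k(P\log n)^{O(1)}$ one can compute a set $S\subset X$ of size at most $2^k(P\log n)^{O(1)}$, with positive integer multiplicities $w$ of sum $n$, that has the following property. For any fixed collection of $n^{O(T)}$ tests, with high probability all of them satisfy*

$$|w(g)-g(X)|\le\eta f(X).$$

**Proof:** Let $X_0=X$, and process the levels $j=0,1,\dots$ as follows. While $X_j$ has at least $N$ unpaired points, take $N$ of them. Repeat Lemma 5 until it gives $N/2$ light points, and split these $N/2$ points into pairs. When fewer than $N$ unpaired points remain, put them in $S$ with multiplicity $2^j$. Then form $X_{j+1}$ by choosing one point of each pair, uniformly and independently.

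The total multiplicity is preserved, and $|X_j|\le n/2^j$. So pairs are formed on at most $H=\lceil\log_2n\rceil$ levels, and $|S|\le N(H+1)$. At most $4n/N$ sets of $N$ points are processed. With high probability this needs $O(n/N+\log n)$ calls to Lemma 5, and we abort otherwise.

Fix a test. We have $w(g)-g(X)=\sum_j\Delta_j(g)$, where $\Delta_j(g)$ is the sum of $\pm2^j(g(x)-g(y))$ over the pairs $\{x,y\}$ of level $j$. Condition on everything up to the formation of these pairs. The signs are then independent and uniform.

Put $F_j=2^jf(X_j)$. Every paired point has $2^jf(x)\le\Gamma^2F_j/\ell$, so the squares of the coefficients add up to at most $\Gamma^2F_j^2/\ell$. By Hoeffding's inequality,

$$\Pr\Big[|\Delta_j(g)|>\frac{\eta F_j}{2H}\Big]\le2\exp\Big(-\frac{\eta^2\ell}{8H^2\Gamma^2}\Big).$$

The same bound holds for $\Delta_j(f)$. Suppose that none of these events occurs. Since $F_{j+1}\le F_j+\Delta_j(f)$, we have $F_j\le e^{\eta/2}F_0\le2f(X)$ on all levels. Therefore $\sum_j|\Delta_j(g)|\le\eta f(X)$.

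Taking $\ell=\Theta(\Gamma^2\eta^{-2}T\log^3n)$ allows a union bound over all tests and levels. It also gives $N=2^k(P\log n)^{O(1)}$. □

We run the main algorithm on $(S,w)$. Write $\mathrm{cost}_w$ and $\mathrm{OPT}_w$ for this instance, keep cost and OPT for $X$, and set $w=0$ outside $S$.

Consider a frame and an admissible labelling $h$ of $X$. Let $D_h(x,y)=d(x,y)\mathbf 1[h(x)=h(y)]$ and $b=\rho\Lambda K^2$. By (1), $D_h(x,y)\le bf(x)f(y)$. So each of the following $n+2$ functions forms a test with $f$:

$$f,\qquad y\mapsto\frac{D_h(x,y)}{bf(x)}\quad(x\in X),\qquad x\mapsto\frac{\sum_yD_h(x,y)}{bf(X)}.$$

If these tests are passed, then

$$\begin{aligned}2|\mathrm{cost}_w(h)-\mathrm{cost}(h)|&\le\sum_xw(x)\Big|\sum_y(w(y)-1)D_h(x,y)\Big|+\Big|\sum_x(w(x)-1)\sum_yD_h(x,y)\Big|\\&\le b\eta f(X)\big(w(f)+f(X)\big).\end{aligned}$$

Suppose moreover that one of $w(f)$ and $f(X)$ is at most $\Psi$. Then both are at most $2\Psi$, and

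$$|\mathrm{cost}_w(h)-\mathrm{cost}(h)|\le4b\eta\Psi^2=\epsilon\Lambda.\tag{13}$$

We apply Lemma 6 to three groups of tests, all determined by $X$ alone.

1. The tests above for every rule that the algorithm could produce, for any $S$. The value $B$ is a weight between two points of $X$, so there are $O(n^2\log n)$ possible scales and $n^{O(T)}$ possible rules.
2. If $\mathrm{OPT}>0$, the tests above for one good frame of $X$ and its labelling $h^\circ$. These exist by Lemma 2.
3. The tests $(f_0,f_0)$, where $f_0$ is the distance to the nearest of at most $k$ points of $X$.

If SCALE finds $B=0$ on $S$, then its centers have $w(f_0)=0$. The third group gives $f_0(X)=0$, so labelling $X$ by the nearest center has cost zero.

Otherwise $\mathrm{OPT}_w>0$, and hence $\mathrm{OPT}>0$. The second group, (2) and (13) give $\mathrm{OPT}_w\le(1+6\epsilon)\mathrm{OPT}$. The returned rule $h$ has $w(f)\le\Psi$. So the first group, (13) and (10) give

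$$\mathrm{cost}(h)\le\mathrm{cost}_w(h)+\epsilon\Lambda\le U\le(1+102\epsilon)(1+6\epsilon)\,\mathrm{OPT}.$$

By Lemma 6 and (11), finding $h$ takes time $O(kn)+(P\log n)^{O(k)}+P^{O(t)}$. The middle term is absorbed by the other two, because $(\log n)^{O(k)}\le n+k^{O(k)}$. Rescaling $\epsilon$ gives the main result.

**Theorem 2** *Let $d$ be a $\rho$-semimetric on $n$ points, and let $t=\Theta(\rho k\epsilon^{-2}\log(\rho k/\epsilon))$. With high probability, a $(1+\epsilon)$-approximate min-sum $k$-clustering can be computed in time*

$$O(tn)+(\rho k/\epsilon)^{O(t)}.$$

*Time $O(kn)+(\rho k/\epsilon)^{O(t)}$ suffices to compute a $(1+\epsilon)$-approximation of the optimal value, together with a description of such a clustering that labels any given point in time $O(t)$.*

## 7 Lower bounds

In this section $k=2$. Both constructions give distinct points the weight $1$ or $1+\rho$. Such weights form a $\rho$-semimetric, since $1+\rho\le2\rho$.

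The first bound shows that the term $O(tn)$ is optimal for two clusters up to a factor $O(\log(\rho/\epsilon))$.

**Theorem 3** *Let $\rho\ge1$ and $\epsilon\le1/10$, and let $n$ be large enough in terms of these. Any algorithm that outputs a $(1+\epsilon)$-approximate 2-clustering of every $n$-point $\rho$-semimetric with probability at least $2/3$ makes $\Omega(\rho n/\epsilon^2)$ queries in the worst case.*

**Proof:** Put $\theta=10\epsilon$, and choose $\sigma\in\{\pm1\}^n$ uniformly. Independently for each pair, let $d(x,y)=1+\rho$ with probability $(1-\theta\sigma_x\sigma_y)/(4\rho)$, and let $d(x,y)=1$ otherwise. Given $\sigma$, a labelling $h\in\{\pm1\}^n$ has expected cost

$$\frac1{16}\Big(5n^2+5\big(\textstyle\sum_xh_x\big)^2-\theta\big(\sum_x\sigma_x\big)^2-\theta(h\cdot\sigma)^2\Big)+O(n).$$

By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all $2^n$ costs are within $O(\rho n^{3/2})$ of their expectations, and $\sum_x\sigma_x=o(n)$. Comparing with the labelling $\sigma$, any $(1+\epsilon)$-approximate $h$ then satisfies

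$$\theta\big(1-(h\cdot\sigma)^2/n^2\big)\le5\epsilon+o(1).$$

Hence $|h\cdot\sigma|\ge n/2$.

For a fixed $h$, at most a $2e^{-n/8}$ fraction of all $\sigma$ satisfy this inequality. By Fano's inequality, the mutual information between $\sigma$ and the answers, given the algorithm's coins, is $\Omega(n)$.

We may assume that no pair is queried twice. Given $\sigma$ and the past, an answer is then a Bernoulli variable with parameter $(1\pm\theta)/(4\rho)$. Its Kullback–Leibler divergence from the one with parameter $1/(4\rho)$ is at most $\theta^2/(3\rho)$. By the chain rule, $q$ queries give information at most $q\theta^2/(3\rho)$. Thus $q=\Omega(\rho n/\epsilon^2)$. □

The second bound assumes the randomized Gap-ETH [6, 10]. It states that for some $\kappa_0>0$, no randomized $O(2^{\kappa_0m})$-time algorithm distinguishes satisfiable 3-CNF formulas with $m$ variables and $O(m)$ clauses from those in which every assignment violates a $\kappa_0$ fraction of the clauses.

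Let $\mathrm{uncut}(G)$ be the least number of edges left uncut by a bipartition of $G$. The standard linear-size gap-preserving reduction to MAX-CUT [14, 22] gives the following consequence. For some $\kappa>0$, no randomized $O(2^{\kappa m})$-time algorithm estimates $\mathrm{uncut}(G)$ within $\kappa m$ on simple graphs with $m$ vertices and at most $2m$ edges. (Replacing each edge by a path of length three preserves $\mathrm{uncut}(G)$ and makes the graph simple and this sparse.)

**Theorem 4** *Under the randomized Gap-ETH there are $\epsilon_0,c>0$ with the following properties.*

1. *For every fixed $\epsilon\le\epsilon_0$, no algorithm $(1+\epsilon)$-approximates 2-clustering of $\rho$-semimetrics in time $2^{c\rho/\epsilon}n^{O(1)}$.*
2. *If $\rho(n)/\log n\to\infty$, no polynomial time algorithm $(1+\epsilon_0)$-approximates 2-clustering of $n$-point $\rho(n)$-semimetrics.*

**Proof:** Let $\epsilon_0=\kappa/3$ and $\rho=\epsilon m/\epsilon_0$. For large $m$ we have $1\le\rho\le m$. The points are the vertices of two disjoint copies of $G$. Edges have weight $1+\rho$, and all other pairs have weight $1$.

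Every bipartition has at least $m(m-1)$ internal pairs, and at least $2\,\mathrm{uncut}(G)$ of them are edges. Both bounds are attained by using an optimal cut in one copy and its mirror image in the other. Hence

$$\mathrm{OPT}=m(m-1)+2\rho\,\mathrm{uncut}(G)\le5m^2.$$

A $(1+\epsilon)$-approximation therefore determines $\mathrm{uncut}(G)$ within $5\epsilon m^2/(2\rho)\le\kappa m$. This proves the first claim with $c=\kappa\epsilon_0/2$.

For the second claim, take $\epsilon=\epsilon_0$ and $\rho=m$. Replace each point by $r=\lceil2^{c'm}\rceil$ copies at mutual weight zero. The result is still an $m$-semimetric. Its optimum is $r^2\,\mathrm{OPT}$: given any labelling of the copies, choosing one random copy of each point divides the cost by $r^2$ in expectation. For every fixed $c'>0$ and large $m$, the new size $n=2mr$ satisfies $\rho(n)\ge m$. If $c'$ is small enough, a polynomial time algorithm takes time $O(2^{\kappa m})$ on this instance, a contradiction. □

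These instances are $p$-th powers of metrics as soon as $2^p\ge1+\rho$. For $p$-th powers and fixed $k$ and $\epsilon$, the additive term of Theorem 2 is $2^{O(p^22^p)}$. For small $\epsilon$, Theorem 4 shows that under Gap-ETH it cannot be lowered to $2^{o(2^p)}$.

## References

[1] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small", *JACM* (42), 1995.

[2] G. Cormode, Z. Karnin, E. Liberty, J. Thaler, P. Veselý, "Relative error streaming quantiles", *PODS 2021*.

[3] A. Czumaj, C. Sohler, "Small space representations for metric min-sum k-clustering and their applications", *STACS 2007*.

[4] A. Dallal, R. Krauthgamer, "Dimension reduction and coresets for min-sum k-clustering", arXiv:2610.38920, 2026.

[5] M. Dietzfelbinger, "Universal hashing and k-wise independent random variables via integer arithmetic without primes", *STACS 1996*.

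[6] I. Dinur, "Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover", *ECCC* TR16-128, 2016.

[7] W. Fernandez de la Vega, M. Karpinski, C. Kenyon, Y. Rabani, "Approximation schemes for clustering problems", *STOC 2003*.

[8] W. Fernandez de la Vega, C. Kenyon, "A randomized approximation scheme for metric MAX-CUT", *FOCS 1998*.

[9] D. Feldman, L. J. Schulman, "Data reduction for weighted and outlier-resistant clustering", *SODA 2012*.

[10] P. Manurangsi, P. Raghavendra, "A birthday repetition theorem and complexity of approximating dense CSPs", *ICALP 2017*.

[11] O. Goldreich, S. Goldwasser, D. Ron, "Property testing and its connection to learning and approximation", *JACM* (45), 1998.

[12] T. Gonzalez, "Clustering to minimize the maximum intercluster distance", *Theoretical Computer Science* (38), 1985.

[13] R. Jaiswal, A. Kumar, S. Sen, "A simple $D^2$-sampling based PTAS for k-means and other clustering problems", arXiv:1201.4206, 2012.

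[14] M. R. Garey, D. S. Johnson, L. Stockmeyer, "Some simplified NP-complete graph problems", *Theoretical Computer Science* (1), 1976.

[15] V. Guruswami, A. K. Sinop, "Lasserre hierarchy, higher eigenvalues, and approximation schemes for graph partitioning and quadratic integer programming with PSD objectives", *FOCS 2011*.

[16] R. Hassin, E. Or, "Min sum clustering with penalties", *European Journal of Operational Research* (206), 2010.

[17] P. Indyk, "A sublinear time approximation scheme for clustering in metric spaces", *FOCS 1999*.

[18] Karthik C. S., E. Lee, Y. Rabani, C. Schwiegelshohn, S. Zhou, "On approximability of $\ell_2^2$ min-sum clustering", *SoCG 2025*.

[19] Karthik C. S., E. Lee, Y. Rabani, C. Schwiegelshohn, S. Zhou, "A fixed parameter sublinear time approximation scheme for metric min-sum clustering", arXiv:2610.15148, 2026.

[20] C. Mathieu, W. Schudy, "Yet another algorithm for dense max cut: go greedy", *SODA 2008*.

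[21] OpenAI, "Constant-factor hardness of Min-UnCut", preprint, github.com/openai/math, 2026.

[22] C. H. Papadimitriou, M. Yannakakis, "Optimization, approximation, and complexity classes", *JCSS* (43), 1991.

[23] S. Sahni, T. Gonzalez, "P-complete approximation problems", *JACM* (23), 1976.

[24] K. Varadarajan, X. Xiao, "A near-linear algorithm for projective clustering integer points", *SODA 2012*.
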